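# Policy Gradient Methods for Designing LQG and $H_\infty$ Controllers from a Noise-Free Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which dynamic controller a policy gradient method (PGM) learns when it minimizes a noise-free quadratic cost over gains on a finite input-output history (IOH). We first show that the cost does not decide: as the history grows, its global minimizers become dense among all stabilizing controllers. Next, we show that the geometry of the update does decide. Plain gradient descent learns the Kalman filter, and hence an LQG controller whose stability margin is within a logarithmic factor of the best possible. A mirror descent on the same cost approaches the best possible margin. Moreover, we give a model-free algorithm that reaches either controller from the zero gain, for stable and unstable plants. Its complexity is polynomial in an achievable closed-loop gain and time constant, and is independent of the plant order. Finally, a closed-form example illustrates the results.

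## 1. Introduction

Policy gradient methods tune a controller directly from its observed cost. For state feedback they converge globally to the linear quadratic regulator (LQR) [2]. Sadamoto and Hirai [1] and Zhao, Fu and You [3] extended this guarantee to noise-free partially observed plants by feeding back an IOH. A noise-free cost, however, does not measure how a controller responds to noise or model error, and learned output feedback can have very small margins [4]. In addition, [1] assumes an initial stabilizing gain, and its constants can deteriorate exponentially with the plant order.

Subsequent work has put the disturbances into the objective. The LQG cost has suboptimal stationary points [5], although it has no spurious local minima at full order [6]. Over IOH gains, [7] proves convergence to approximate stationary points, and [8] proves convergence up to a truncation error when the row space of the Kalman filter is supplied. For $H_\infty$ output feedback, [9] bounds suboptimality by stationarity on a slice of a convex lifting. For stabilization without an initial controller, [10] treats state feedback and [11] treats static output feedback.

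We keep the noise-free cost and show that it already suffices for optimal robust design. Our contributions are the following.

- Every stabilizing controller is a limit of global minimizers of the cost in [1]. On the set of minimizers, the $H_2$ and $H_\infty$ norms of the closed loop are norms of the policy coefficients.

- The PGM of [1] therefore selects a particular controller. Its limit is the LQR gain composed with a finite-window Kalman filter, and it tends geometrically to the normalized LQG controller as the history grows. A mirror descent instead solves the $H_\infty$ robust stabilization problem of Glover and McFarlane [12] over strictly causal controllers. By contrast, the random search in [1] loses any prescribed margin if it runs long enough.

- We give a model-free PGM that starts from zero, tolerates noisy data, and attains both designs with order-independent polynomial complexity. For single-input plants, the condition number of its training problem tends exactly to the inverse square of the Glover–McFarlane margin.

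It was observed in [3] that the gradient is orthogonal to the solution set, so that the limit depends on the initial gain. That mirror descent selects the solution of least potential is a known principle in regression [13]. We use both ideas, together with discount annealing [10]. Other forms of implicit bias in state feedback are studied in [14, 15]. What is new here is the identification of the selected gains with optimal robust output feedback controllers, and the order-independent convergence to them.

*Organization:* Section 2 describes the minimizers, and Section 3 identifies the limits of the PGMs. Section 4 presents the model-free method and its complexity. Section 5 gives an example, and Section 6 concludes.

*Notation:* The variable $z$ is the one-step **delay**, and $RH_\infty$ denotes the real rational matrices with no poles in $|z|\le1$. For $f=\sum_jf_jz^j$, we write $\|f\|_2^2=\sum_j\|f_j\|_F^2$, $\|f\|_\infty=\max_{|z|=1}\|f(z)\|$ and $f^\sim(z)=f(1/z)^\top$. The truncation of a power series after $z^L$ is $[f]$. We put $E=[I_m,\,0_{m\times r}]$. The letter $c$ denotes absolute constants, which may change between occurrences.

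## 2. Problem Setup

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^r$. Let $w=[u^\top,y^\top]^\top$ and $P(z)=zC(I-zA)^{-1}B$.

**Assumption 1.** The realization (1) is minimal and unknown, and only $w$ is measured.

As in [1], controllers are linear, finite-dimensional and strictly causal. For a stabilizing controller $u=\mathcal C(z)y$, the response of $w$ to actuator and sensor disturbances is, up to signs,
$$T=\begin{bmatrix}I\\P\end{bmatrix}(I-\mathcal CP)^{-1}[I,\,-\mathcal C].$$
The *normalized LQG cost* is $\|T\|_2^2$. The *stability margin* is $b=1/\|T\|_\infty$, the radius of the largest ball of normalized coprime factor perturbations that the controller tolerates [12, 16]. We set $b=0$ for a nonstabilizing controller, and write $b^\star$ for the supremum of $b$.

**Definition 1.** Let $\kappa\ge2$ and $\tau\ge1$. The plant is *$(\kappa,\tau)$-stabilizable* if some stabilizing controller has a closed loop $T^0$ with $\|T^0(z)\|\le\kappa$ for all $|z|\le e^{1/\tau}$.

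Every minimal plant has this property for some $(\kappa,\tau)$. The controller in Definition 1 is used only in the analysis.

### 2.1. Preliminary for Formulation

Let $\ell$ be the observability index and let $L\ge\ell$. The IOH is
$$v(t)=[w(t-1)^\top,\dots,w(t-L)^\top]^\top.$$
The histories of (1) form a subspace $\mathscr P$ of dimension $Lm+n$, on which $x(t)=\Gamma v(t)$ for a fixed matrix $\Gamma$ [1, Lemma 1 and its proof]. Let $\Pi$ be the orthogonal projector onto $\mathscr P$. For $u=Kv$, the cost of [1] is
$$J(K)=\mathbb E\sum_{t\ge L}\|w(t)\|^2,\qquad \Phi=\mathbb E[v(L)v(L)^\top],\quad \operatorname{im}\Phi=\mathscr P,\tag{2}$$
where $u$ and $y$ are scaled so that the weights are identities.

We identify $K=[K^{(1)},\dots,K^{(L)}]$ with the polynomial $K(z)=\sum_jK^{(j)}z^j$. The control law then reads $\mathcal X_Kw=0$, where
$$\mathcal X_K=E-K(z).$$
Its closed loop and margin are denoted by $T_K$ and $b(K)$.

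Let $X$ be the stabilizing solution of the LQR Riccati equation with weights $(C^\top C,I)$. Put $H=I+B^\top XB$, $F=-H^{-1}B^\top XA$, $A_F=A+BF$, and
$$G=E^\top+z\begin{bmatrix}F\\C\end{bmatrix}(I-zA_F)^{-1}B,\qquad \mathbb X=\{\mathcal X\in RH_\infty:\ \mathcal XG=I,\ \mathcal X(0)=E\}.$$

**Lemma 1.**

i) The closed loops of stabilizing controllers are exactly $T=G\mathcal X$ with $\mathcal X\in\mathbb X$, and
$$\|T\|_2=\|H^{1/2}\mathcal X\|_2,\qquad\|T\|_\infty=\|H^{1/2}\mathcal X\|_\infty.\tag{3}$$

ii) A gain $K$ is stabilizing if and only if $(\mathcal X_KG)^{-1}\in RH_\infty$. In that case $T_K=G(\mathcal X_KG)^{-1}\mathcal X_K$.

iii) A gain $K$ minimizes $J$ if and only if $\mathcal X_K\in\mathbb X$.

**Proposition 1.** For every stabilizing controller with closed loop $T$, there are minimizers $K_L$ of (2) such that $\|T_{K_L}-T\|_\infty\to0$ as $L\to\infty$.

*Proofs.* See Appendix A.

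Claim i) is the classical coprime factor parameterization. Claim iii) shows that minimizing $J$ amounts to finding a *feasible point* of that parameterization. Thus optimality for (2) places essentially no restriction on a controller beyond stability.

### 2.2. Formulation and Overview of Approach

**Problem 1.** Using only gradients of noise-free quadratic costs, find a controller that minimizes $\|T\|_2$, and one that maximizes $b$, to a prescribed accuracy.

The cost will enforce the constraint $\mathcal X_KG=I$. The update rule will be chosen so that it implicitly minimizes one of the two norms in (3).

## 3. Model-Based Policy Gradient Method and its Limit Analysis

### 3.1. Model-Based Policy Gradient Method

A *potential* is a $1$-strongly convex function $\psi(K)$ whose gradient is $\lambda$-Lipschitz in the Frobenius norm and vanishes at $K=0$. Consider
$$\nabla\psi(K_{i+1})=\nabla\psi(K_i)-\alpha\nabla J(K_i).\tag{4}$$
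For $\psi_{\rm E}(K)=\frac12\|K\|_F^2$, this is the PGM of [1].

Our second potential is built from the convex function $h(K)=\|H^{1/2}\mathcal X_K\|_\infty$. For $a>0$, let
$$\psi_a(K)=\tfrac12\|K\|_F^2+\min_{K'}\Big\{a\,h(K')+\tfrac{a^2}2\|K-K'\|_F^2\Big\}.\tag{5}$$
The second term is a Moreau envelope, and $h$ is minimized at zero by the maximum principle. Hence $\psi_a$ is a potential with $\lambda=1+a^2$.

Since $h$ is $\sqrt{L\|H\|}$-Lipschitz, the envelope lies between $ah-L\|H\|/2$ and $ah$. Therefore
$$\psi_a(K)\le\psi_a(K')+1\ \Longrightarrow\ h(K)\le h(K')+\frac{\|K'\|_F^2+L\|H\|+2}{2a}.\tag{6}$$
The plant enters (5) only through the $m\times m$ matrix $H$, which Section 4 obtains from data.

**Lemma 2.** Suppose that $J(K_0)<\infty$ and that the rows of $\nabla\psi(K_0)$ lie in $\mathscr P$. For every sufficiently small $\alpha>0$, the iterates of (4) converge linearly to
$$K^\psi=\arg\min\{\psi(K):\ \mathcal X_K\in\mathbb X\}.$$

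*Proof.* See Appendix B.

For a stable plant, $K_0=0$ satisfies the hypothesis. In general, any finite-cost gain $\bar K$ can be replaced by the minimizer of $\psi$ subject to $K\Pi=\bar K\Pi$. This gain has the same noise-free trajectories and satisfies the hypothesis.

### 3.2. Limit Analysis

Let $Y$ be the stabilizing solution of the filter Riccati equation with covariances $(BB^\top,I)$. Put $F_o=AYC^\top(I+CYC^\top)^{-1}$, $A_o=A-F_oC$ and $B_o=[B,F_o]$. The Kalman predictor and the LQG controller are
$$\Gamma_\infty(z)=z(I-zA_o)^{-1}B_o,\qquad \mathcal X_{\rm LQG}=E-F\Gamma_\infty\in\mathbb X.$$
By the separation theorem, $T_{\rm LQG}=G\mathcal X_{\rm LQG}$ minimizes $\|T\|_2$.

**Theorem 1.** For $\psi=\psi_{\rm E}$, the limit in Lemma 2 is $K=F\Gamma_L$, where $\Gamma_L=\Gamma\Pi$. The matrix $\Gamma_L$ is the minimum-variance unbiased linear estimator of $x(t)$ from a history corrupted by unit white noise. Moreover,
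$$\|\mathcal X_K-\mathcal X_{\rm LQG}\|_2\le\|F\|\,\|\Gamma_\ell\|_F\,\|A_o^{L-\ell}\|,$$
and $\|T_K-T_{\rm LQG}\|_\infty\to0$ geometrically as $L\to\infty$.

*Proof.* See Appendix C.

Finite-window estimators of this kind are classical [17]. Here one emerges from a method that computes no estimate and observes no noise.

**Theorem 2.** Let the plant be $(\kappa,\tau)$-stabilizable.

i) The limits of the plain PGM satisfy
$$\lim_{L\to\infty}b(K^{\psi_{\rm E}})\ \ge\ \frac{b^\star}{\min\{2n+1,\ c\log(\kappa\tau)\}}.$$

ii) The limits of the mirror PGM satisfy $\lim_{L\to\infty}\lim_{a\to\infty}b(K^{\psi_a})=b^\star$.

*Proof.* See Appendix D.

**Remark 1.** The proofs of Lemma 2 and Theorem 1 allow arbitrary positive definite weights on $u$ and $y$, with $F$ the corresponding LQR gain. Rescaling the stored signals then gives the LQG controller for any prescribed positive definite actuator and sensor noise covariances.

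**Remark 2.** The filter does not depend on the policy being linear. Let $\pi(v)=\mu(\mathsf Wv)$ be a network whose first layer $\mathsf W$ initially has rows in $\mathscr P$. Backpropagation on noise-free histories changes these rows only by linear combinations of histories, so $\pi(v)=\pi(\Pi v)$ throughout training. If the trained policy equals a state feedback $f(x)$ on $\mathscr P$, it therefore equals $f(\Gamma_Lv)$ on every noisy history.

## 4. Model-Free Policy Gradient Method and Sample Complexity Analysis

### 4.1. Model-Free PGM

The model-free algorithm of [1] perturbs $K$ in random directions and weights those directions by the observed costs. Its updates leave $\mathscr P$, and the cost cannot correct the resulting drift.

**Proposition 2.** Let $Lr>n$. Run [1, Algorithm 1] indefinitely with any fixed parameters, independent initial histories, and independent directions uniform on the unit sphere. For all $\bar J,b_0>0$, its iterates satisfy
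$$\mathbb P\big(J(K_i)\le\bar J\ \text{ and }\ b(K_i)\ge b_0\big)=O(i^{-1/2}).$$

*Proof.* See Appendix E.

We therefore excite the input instead. An *episode* starts with zero state and zero history, applies an impulse $u(0)=u_0$, and uses $u(t)=Kv(t)$ for $1\le t\le L$. From here on, $L\ge\ell$ is not required.

The response is $w=W_Ku_0$, where $W_K=G(\mathcal X_KG)^{-1}$ is a formal power series. For $\gamma\in(0,1]$, put $\|f\|_{(\gamma)}^2=\sum_{t=0}^L\gamma^{2t}\|f_t\|_F^2$ and
$$J_\gamma(K)=\mathbb E_{u_0\sim\mathcal N(0,I)}\sum_{t=0}^L\gamma^{2t}\|w(t)\|^2=\|W_K\|_{(\gamma)}^2.$$
Writing $W=W_K$, we have
$$W_{K+\Delta}=W(I-\Delta W)^{-1},\qquad \langle\nabla J_\gamma(K),\Delta\rangle=2\langle W,W\Delta W\rangle_{(\gamma)}.\tag{7}$$
Thus the gradient is a function of the measured closed-loop response, as in iterative feedback tuning [18].

We allow independent zero-mean Gaussian white noises to be added to the two equations in (1) during the episodes. Let $\sigma^2$ be the stationary value of $\mathbb E\|w(t)\|^2$ that they produce under the controller in Definition 1.

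**Algorithm 1: Model-free PGM**

*Initialization:* Set $K=0$, and choose $\psi,\alpha,\nu,S,N$ and $s$.

*Policy update:* For $k=0,\dots,S$, set $\gamma=e^{-(S-k)\nu}$ and repeat the following steps $N$ times.

1. For each coordinate vector $u_0\in\mathbb R^m$, average $s$ episodes. Use the averages as the columns of an estimate $\hat W$ of $[W_K]$.
2. Compute $\hat\nabla$ from (7), with $\hat W$ in place of $W$.
3. Replace $K$ by the solution $K^+$ of $\nabla\psi(K^+)=\nabla\psi(K)-\alpha\hat\nabla$.

*Closing procedure:* Repeat step 1. Return $K$ and $\hat H=\sum_t\hat W_t^\top\hat W_t$.

Without noise, $s=1$ gives the exact gradient.

### 4.2. Sample Complexity Analysis

Throughout this subsection, the plant is $(\kappa,\tau)$-stabilizable. Put
$$\theta=\frac1{16\kappa\tau},\quad t_L=2\kappa^3\sqrt m\,e^{-\theta L},\quad\omega=\sqrt{L+1},\quad M=2\kappa\sqrt m,\quad\beta=\omega^2M^2,\quad\delta=\frac1{4\kappa^4\omega^2}.$$
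Every $[W_K]$ lies in the affine space $[G]+\mathscr T$, where $\mathscr T=\{[GU]:U(0)=0\}$ and $U$ ranges over $m\times m$ power series. Let $W^o$ be the element of this affine space with least $(\gamma)$-norm, and define
$$\operatorname{gap}_\gamma(K)=J_\gamma(K)-\|W^o\|_{(\gamma)}^2=\|W_K-W^o\|_{(\gamma)}^2.$$

We first show that every discounted problem has a nearly optimal gain whose size does not depend on $n$.

**Lemma 3.**

i) For each $\gamma\in(0,1]$, there is a rational $\mathcal X^\gamma$ with $\mathcal X^\gamma(0)=E$ and $\|\mathcal X^\gamma(z)\|\le\kappa^2$ on $|z|\le e^{1/\tau}$. The gain $K^\gamma$ defined by $\mathcal X_{K^\gamma}=[\mathcal X^\gamma]$ satisfies $J_\gamma(K^\gamma)\le m\kappa^2$ and $\operatorname{gap}_\gamma(K^\gamma)\le\kappa^2t_L^2$.

ii) We have $\mathcal X^1\in\mathbb X$, $G\mathcal X^1=T^0$ and $\|G\|_\infty\le\kappa$. Also, $\|G(z)\|\le2\kappa^3$ on $|z|\le e^\theta$.

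iii) We have $\sum_{j\ge1}e^{2\theta j}\|(\mathcal X_{\rm LQG})_j\|_F^2\le16m\kappa^4$.

*Proof.* See Appendix F.

The next lemma replaces the covariance lower bound used in [1]. Its key part is claim ii), whose hypothesis does not involve the size of the current gain.

**Lemma 4.** Suppose that $\operatorname{gap}_\gamma(K)\le\delta$.

i) We have $\|\nabla J_\gamma(K)\|_F\le2M\beta$. If $\|\Delta\|_F\le M/(2\beta)$, then
$$J_\gamma(K+\Delta)\le J_\gamma(K)+\langle\nabla J_\gamma(K),\Delta\rangle+8\beta^2\|\Delta\|_F^2.$$

ii) We have $J_\gamma(K)-J_\gamma(K^\gamma)\le\langle\nabla J_\gamma(K),K-K^\gamma\rangle$.

iii) For $\gamma=1$, we have $4\operatorname{gap}_1(K)\le\|\mathcal X_K\|_\infty^4\|\nabla J_1(K)\|_F^2$.

*Proof.* See Appendix G.

**Theorem 3.** Let $\varepsilon,p\in(0,\frac12)$, let $\psi$ be a potential, and put $\Lambda=\kappa mL\lambda$. Suppose that
$$L\ge c\,\kappa\tau\log\frac\Lambda\varepsilon,\qquad s\ge\max\Big\{1,\ \frac{\Lambda^c\sigma^2}{\varepsilon^2}\log^5\frac1{\varepsilon p}\Big\}.$$
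With the parameters in (11), Algorithm 1 makes at most $\Lambda^c\log(1/\varepsilon)$ updates. The following claims hold with probability at least $1-p$, and surely in the absence of noise.

i) We have $\|[\mathcal X_KG]-I\|_\infty\le\varepsilon$ and $\|\hat H-H\|\le\varepsilon$. Moreover, $\psi(K)\le\psi(K')+\varepsilon$ for every $K'$ with $[\mathcal X_{K'}G]=I$.

ii) If $\psi=\psi_{\rm E}$, then $K$ is stabilizing and
$$\|T_K-T_{\rm LQG}\|_\infty\le\varepsilon.$$

*Proof.* See Appendix H.

**Theorem 4.** Let $\varepsilon,p\in(0,\frac12)$, and put
$$\varepsilon'=\frac\varepsilon{7\kappa},\quad L=\Big\lceil\frac{c\kappa^7\tau}\varepsilon\log\frac{\kappa\tau m}\varepsilon\Big\rceil,\quad a=\frac{10\kappa^2mL}{\varepsilon'},\quad\zeta=1-\frac{\varepsilon'}{32\kappa^6\tau}.$$
Run Algorithm 1 twice as in Theorem 3, with accuracy $\varepsilon'$ and failure probability $p/2$. Use $\psi_{\rm E}$ in the first run. In the second, use $\psi_a$ with the returned $\hat H$ in place of $H$. Let $K_\zeta$ be the final gain with its $j$-th block multiplied by $\zeta^j$. Then, with probability at least $1-p$,
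$$b(K_\zeta)\ge(1-\varepsilon)\,b^\star.$$
The numbers of updates and episodes are polynomial in $\kappa,\tau,m,\sigma,1/\varepsilon$ and $\log(1/p)$.

*Proof.* See Appendix I.

The margin also governs the conditioning of the training problem. Let $\sigma_H$ be the Hankel norm of $GH^{-1/2}$. Then $b_{\rm GM}=(1-\sigma_H^2)^{1/2}$ is the optimal margin when direct feedthrough is allowed [12].

**Proposition 3.** Let $m=1$. At a minimizer of $J_1$, the ratio of the largest to the smallest nonzero eigenvalue of the Hessian tends to $b_{\rm GM}^{-2}$ as $L\to\infty$.

*Proof.* See Appendix J.

These results depend on the problem data as follows.

- *Dependency on the order.* Neither $n$ nor an observability constant appears. For example, every plant with $\|A\|\le\frac12$ and $\|B\|,\|C\|\le1$ is $(5,3)$-stabilizable by the zero controller. If $r=1$, some unit initial state produces $n-1$ zero outputs. For the initial distribution used in the experiments of [1], the least nonzero eigenvalue of $\Phi$ is then at most $4^{2-n}$, and the step size guaranteed there shrinks with it.

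- *Dependency on accuracy.* For the LQG design, it suffices to take $L=O(\kappa\tau\log(\kappa\tau m/\varepsilon))$, which may be far below $\ell$. The number of updates is then polylogarithmic in $1/\varepsilon$.

- *Dependency on noise.* The noise level changes the number of episodes. It does not change the target controller.

## 5. Numerical Example

Let $A=B=C=1$ and $\varphi=(1+\sqrt5)/2$. Then $F=-1/\varphi$ and $H=\varphi^2$. For $L=2$, the minimizers of (2) are
$$u(t)=F\{u(t-1)+(1-q)y(t-1)+q\,u(t-2)+q\,y(t-2)\},\qquad q\in\mathbb R.$$
For these gains,
$$H^{1/2}\mathcal X_K=[\varphi+z+qz^2,\ (1-q)z+qz^2],\qquad\|T_K\|_2^2=\varphi^2+2-2q+3q^2.$$
The following values are evaluated from the closed-form expressions.

| Controller | $q$ | LQG cost | Margin |
|---|---|---|---|
| Plain PGM, $L=2$ | $1/3$ | 4.28 | 0.32 |
| Mirror PGM, $L=2$, $a\to\infty$ | $\approx-0.24$ | 5.27 | 0.38 |
| Plain PGM, $L\to\infty$ | – | 4.24 (optimal) | 0.30 |

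Nehari's theorem gives $b^\star\approx0.40$. All values of $q$ have the same noise-free cost, while the margin tends to zero as $|q|\to\infty$. The drift in Proposition 2 takes place along this line.

## 6. Conclusion

For noise-free IOH feedback, the cost enforces stabilization and the update rule determines the controller. Gradient descent selects the LQG controller, and a mirror descent approaches the maximal stability margin. Both can be learned from the zero gain with order-independent polynomial complexity.

The design criteria concern disturbances at the plant input and output. The complexity bounds have large, unoptimized exponents. They apply to Algorithm 1, which needs resets and may run destabilizing gains in early episodes. Whether the iteration of [1] admits an order-independent polynomial bound without annealing remains open.

## Appendix A. Proofs of Lemma 1 and Proposition 1

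We use two standard facts [16]. First, the blocks of $G$ form a right coprime factorization of $P$, and $G^\sim G=H$. Second, a controller with left coprime factorization $\mathcal C=V^{-1}U$ is stabilizing if and only if $Z=[V,-U]G$ is invertible in $RH_\infty$.

By strict causality, we may take $[V,-U](0)=E$. Then $Z(0)=I$, the matrix $\mathcal X=Z^{-1}[V,-U]$ belongs to $\mathbb X$, and $T=G\mathcal X$. Conversely, every element of $\mathbb X$ is such a factorization. Equation (3) follows from $G^\sim G=H$. This proves i).

Realize the gain $K$ as in [1, Lemma 2]. The closed-loop state matrix satisfies
$$\det(I-zA_{\rm cl})=\det(I-zA)\det\Big(\mathcal X_K\begin{bmatrix}I\\P\end{bmatrix}\Big)=\det(I-zA_F)\det(\mathcal X_KG).$$
This gives the stability criterion in ii). The formula for $T_K$ follows by substitution.

For a finite-cost gain, completion of squares gives
$$J(K)=\mathbb E[x(L)^\top Xx(L)]+\mathbb E\sum_{t\ge L}\|H^{1/2}(u(t)-Fx(t))\|^2.$$
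Since $\operatorname{im}\Phi=\mathscr P$, the minimizers are the gains with $Kv=Fx$ on $\mathscr P$. A trajectory from rest satisfies $w=G(u-Fx)$, so $u-Kv=\mathcal X_KG(u-Fx)$. By reachability, the histories of these trajectories fill $\mathscr P$. This proves iii).

For Proposition 1, write $T=G\mathcal X$ and fix a polynomial $\mathcal X'\in\mathbb X$, which exists by iii). With $f=\det(I-zA_F)$, the matrix $D=f(I-G\mathcal X')$ is a polynomial and $DG=0$. Also,
$$\mathcal X=\mathcal X'+UD,\qquad U=(\mathcal X-\mathcal X')/f\in zRH_\infty.$$
Replacing $U$ by its Taylor polynomials gives polynomial elements of $\mathbb X$ that converge uniformly to $\mathcal X$. ∎

## Appendix B. Proof of Lemma 2

The cost depends only on $K\Pi$. In this variable, it is finite exactly on the open set of stabilizing gains [1, Lemma 6], where it is smooth. Its sublevel sets are compact, because $J$ is lower semicontinuous and $J(K)\ge\operatorname{tr}(K\Phi K^\top)$. By [1, Lemma 7], on the initial sublevel set there is $\mu_0>0$ such that $\|\nabla J\|_F^2\ge\mu_0(J-\min J)$.

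For any mirror step $d=K^+-K$ taken with a vector $\hat\nabla$, strong convexity and smoothness of $\psi$ give
$$\|d\|_F^2\le-\alpha\langle\hat\nabla,d\rangle,\qquad\alpha\|\hat\nabla\|_F/\lambda\le\|d\|_F\le\alpha\|\hat\nabla\|_F.\tag{8}$$
For small $\alpha$, compactness therefore yields
$$J(K_{i+1})\le J(K_i)-\frac{\|d\|_F^2}{2\alpha}\le J(K_i)-\frac{\alpha\mu_0}{2\lambda^2}\big(J(K_i)-\min J\big).$$
The cost error and the step lengths decay geometrically. Hence $K_i$ converges linearly to a minimizer $K$.

All gradients have rows in $\mathscr P$, and so does $\nabla\psi(K)$. The set of minimizers is $K+\{\Delta:\Delta\Pi=0\}$. Thus $K$ satisfies the first-order condition for minimizing $\psi$ on this set. ∎

## Appendix C. Proof of Theorem 1

The gain $F\Gamma\Pi$ minimizes $J$ and has rows in $\mathscr P$, so it is the minimizer of least norm. An estimator $\Gamma'$ is unbiased exactly when $\Gamma'\Pi=\Gamma_L$. Its error covariance is then $\Gamma'\Gamma'^\top\succeq\Gamma_L\Gamma_L^\top$.

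The filter Riccati equation gives
$$Y=A_oYA_o^\top+B_oB_o^\top,\qquad CYA_o^\top=F_o^\top,\qquad AYA_o^\top+BB^\top=Y.$$
By the last two identities, for every $\xi\in\mathbb R^n$ the sequences
$$x(-j)=Y(A_o^\top)^j\xi\quad(j\ge0),\qquad w(-j)=B_o^\top(A_o^\top)^{j-1}\xi\quad(j\ge1)$$
form a trajectory of (1).

Regard $\Gamma_\infty$ as the infinite matrix $[B_o,A_oB_o,\dots]$, and pad finite matrices with zeros. Applying an unbiased $\Gamma'$ to these trajectories gives $\Gamma'\Gamma_\infty^\top=Y=\Gamma_\infty\Gamma_\infty^\top$. Hence
$$\|\Gamma'-\Gamma_\infty\|_F^2=\|\Gamma'\|_F^2-\operatorname{tr}Y.$$
Thus $\Gamma_L$ is the unbiased estimator closest to $\Gamma_\infty$.

The estimator $\Gamma'=[B_o,\dots,A_o^{L-\ell-1}B_o,\ A_o^{L-\ell}\Gamma_\ell]$ is unbiased, because $x(t+1)=A_ox(t)+B_ow(t)$. Its distance from $\Gamma_\infty$ is
$$\|A_o^{L-\ell}(\Gamma_\ell-\Gamma_\infty)\|_F\le\|A_o^{L-\ell}\|\,\|\Gamma_\ell\|_F.$$
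This proves the stated bound. Passing to the uniform norm costs a factor $\sqrt L$ and adds the geometrically small tail of $\Gamma_\infty$. ∎

## Appendix D. Proof of Theorem 2

**Claim i).** By Theorem 1, it suffices to bound $\|T_{\rm LQG}\|_\infty$. We use the classical reduction to a Nehari problem [12], together with Lemma 3 ii), which is proved independently.

Let $\hat G=GH^{-1/2}$. Let $\tilde G\in RH_\infty$ be a normalized left coprime factor, so that $\tilde GG=0$, $\tilde G\tilde G^\sim=I$, and $\tilde G$ has a right inverse in $RH_\infty$. Every element of $RH_\infty$ that annihilates $G$ from the left equals $U\tilde G$ for some $U\in RH_\infty$.

For a stabilizing closed loop $T$, put $Z_T=\hat G^\sim T\tilde G^\sim$. Since $[\hat G,\tilde G^\sim]$ is unitary on the circle, we have $T=\hat G(\hat G^\sim+Z_T\tilde G)$ and
$$\|T\|_\infty^2=1+\|Z_T\|_\infty^2,\qquad\|T\|_2^2=m+\|Z_T\|_2^2.$$
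By Lemma 1, $Z_T$ ranges over a coset of $zRH_\infty$. Therefore $Z:=Z_{T_{\rm LQG}}$ consists of the nonpositive Fourier terms of **every** $Z_T$.

Write $I-T^0=U\tilde G$, so that $\|U\|_\infty\le1+\kappa$ and $Z_{T^0}=-\hat G^\sim U$. The coefficient of $z^{-k}$ in $Z$ is $-\sum_{j\ge0}\hat G_{k+j}^\top U_j$. By Lemma 3 ii), its norm is at most $8\kappa^4\theta^{-1}e^{-\theta k}$.

The terms with $k\ge k_0=\lceil(c\kappa\tau)^2\rceil$ therefore contribute at most $1$ to $\|Z\|_\infty$. The other terms are obtained from any $Z_T$ by convolution with a modulated Dirichlet kernel, whose $L^1$ norm is at most $c\log k_0$. Hence
$$\|T_{\rm LQG}\|_\infty\le c\log(\kappa\tau)\,\|T\|_\infty\quad\text{for every }T.$$

The same coefficient formula shows that $Z(1/z)$ is stable with McMillan degree at most $n$. Its constant term and Hankel norm are both bounded by $\|Z_T\|_\infty$. The norm of a stable system is at most the norm of its constant term plus twice the sum of its Hankel singular values [16]. This gives $\|Z\|_\infty\le(2n+1)\|Z_T\|_\infty$, and hence the other bound.

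**Claim ii).** On the minimizers of $J$, we have $h=1/b$. By Lemma 2 and (6), $h(K^{\psi_a})$ tends, as $a\to\infty$, to the infimum of $h$ over these minimizers. By Proposition 1, this infimum tends to $1/b^\star$ as $L\to\infty$. ∎

## Appendix E. Proof of Proposition 2

Enumerate the episodes by $k$. Episode $k$ contributes a fixed negative multiple of $c_kU_k$ to the update, where $U_k$ is its direction and $c_k\ge\|y_k(L)\|^2$ is its cost.

Without changing the law of the process, replace $U_k$ by $U_k\Pi+\epsilon_kU_k(I-\Pi)$, where the $\epsilon_k$ are independent random signs. Trajectories depend on a gain only through its product with $\Pi$, so no $c_k$ depends on these signs.

Since $Lr>n$, there is a unit matrix $\Delta$ with $\Delta\Pi=0$. Conditionally on everything except the signs, $\langle K_i-K_0,\Delta\rangle$ is a fixed multiple of $\sum_k\epsilon_kc_k\langle U_k,\Delta\rangle$.

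The variables $\|y_k(L)\|^2|\langle U_k,\Delta\rangle|$ are independent, identically distributed, and not almost surely zero. Except with exponentially small probability, a fixed positive fraction of the coefficients therefore exceed a fixed positive number in modulus.

The Littlewood–Offord inequality [19] states that a randomly signed sum of $k$ numbers of modulus at least $1$ falls in a given unit interval with probability $O(k^{-1/2})$. Thus $\mathbb P(\|K_i\|_F\le R_0)=O(i^{-1/2})$ for every fixed $R_0$.

If $J(K)\le\bar J$, then $K\Pi$ is bounded, and so is $\mathcal X_KG=\mathcal X_{K\Pi}G$. If also $b(K)\ge b_0$, then Lemma 1 ii) and $H\succeq I$ give $\|\mathcal X_K\|_\infty\le\|\mathcal X_KG\|_\infty/b_0$. The event in the proposition therefore confines $K_i$ to a fixed ball. ∎

## Appendix F. Proof of Lemma 3

**Preliminaries.** Put $\rho=e^{1/\tau}$. Form $GH^{-1/2}$ for the plant $(\rho A,\rho B,C)$, and evaluate it at $z/\rho$. The resulting matrix $g(z)$ is a right factorization of $P$. It is isometric on $|z|=\rho$, and both it and some left inverse are analytic on $|z|\le\rho$.

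Consequently, $T^0=gg^-$ with $g^-$ analytic on that disc. Since $T^0g=g$, the maximum principle gives
$$g^-g=I,\qquad\|g(z)\|\le1,\qquad\|g^-(z)\|\le\kappa\qquad(|z|\le\rho).$$
In particular, the singular values of $g$ lie in $[1/\kappa,1]$.

If $f$ is analytic and bounded by $1$ on $|z|\le\rho$, Cauchy's estimate gives $\|f'\|\le2\tau$ on $|z|\le e^\theta$. Thus
$$\|f(z)-f(1/\bar z)\|\le8\tau\theta=\frac1{2\kappa}\qquad(1\le|z|\le e^\theta).\tag{9}$$

**Claim i).** Let $g_\gamma(z)=g(\gamma z)$. Take a spectral factorization $\phi^\sim\phi=g_\gamma^\sim g_\gamma$ with $\phi,\phi^{-1}\in RH_\infty$. On the unit disc, $\|\phi\|\le1$ and $\|\phi^{-1}\|\le\kappa$. The identity $\phi=(\phi^\sim)^{-1}g_\gamma^\sim g_\gamma$ then gives $\|\phi(z)\|\le\kappa$ on $|z|\le\rho/\gamma$.

For $1\le|z|\le e^\theta$ and a unit vector $\xi$, (9) gives
$$\operatorname{Re}\,\xi^*g_\gamma^\sim(z)g_\gamma(z)\xi\ \ge\ \|g_\gamma(z)\xi\|\Big(\|g_\gamma(z)\xi\|-\frac1{2\kappa}\Big)\ \ge\ \frac1{2\kappa^2}.$$
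Hence $\phi^{-1}=(g_\gamma^\sim g_\gamma)^{-1}\phi^\sim$ is bounded by $2\kappa^2$ on $|z|\le e^\theta$.

Put $\Omega=Eg(0)\phi(0)^{-1}$. Since $g_\gamma\phi^{-1}$ is isometric on the unit circle, $\|\Omega\|\le1$. Since $g(0)=E^\top Eg(0)$, we also have $\|\Omega^{-1}\|\le\kappa$. Define
$$\mathcal X^\gamma(z)=\Omega\,\phi(z/\gamma)\,g^-(z),\qquad V_\gamma=g_\gamma\phi^{-1}\Omega^{-1}.$$
Then $\mathcal X^\gamma(0)=ET^0(0)=E$, and $\|\mathcal X^\gamma\|\le\kappa^2$ on $|z|\le\rho$. The series $W_{K^\gamma}(\gamma z)$ agrees with $V_\gamma$ through degree $L$. Moreover,
$$\|V_\gamma\|_\infty\le\kappa,\qquad\|V_\gamma(z)\|\le2\kappa^3\ \ (|z|\le e^\theta),\qquad\|V_\gamma-[V_\gamma]\|_2\le t_L.\tag{10}$$
In particular, $J_\gamma(K^\gamma)\le m\kappa^2$.

Let $D=[W_{K^\gamma}]-W^o\in\mathscr T$, and write $D(\gamma z)=[g_\gamma U]$ with $U(0)=0$ and $\deg U\le L$. Multiplication by $g^-(\gamma z)$ shows that $\|U\|_2\le\kappa\|D\|_{(\gamma)}$. Also, $\langle V_\gamma,g_\gamma U\rangle=\langle\Omega^{-1},\phi U\rangle=0$. Therefore
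$$\|D\|_{(\gamma)}^2=\langle[V_\gamma],g_\gamma U\rangle=-\langle V_\gamma-[V_\gamma],g_\gamma U\rangle\le\kappa t_L\|D\|_{(\gamma)}.$$
This proves i).

**Claim ii).** Both $V_1$ and $G$ are right coprime factorizations of $P$ with constant Gram matrix on the circle. They therefore differ by a constant right factor, and their values at zero show that $V_1=G$. The claim follows from the definitions and (10).

**Claim iii).** For every polynomial $\Delta$ with $\Delta(0)=0$, the matrix $\mathcal X_{\rm LQG}+H^{-1}\Delta(I-T^0)$ belongs to $\mathbb X$. Optimality in (3) gives
$$\langle\mathcal X_{\rm LQG},\Delta(I-T^0)\rangle=0.\tag{$*$}$$
Thus $f=\mathcal X_{\rm LQG}-E$ satisfies $f_j=\sum_{i\ge0}f_{j+i}(T_i^0)^\top$ for $j\ge1$.

We now use exponential weights in the manner of [20]. Let $1\le q\le e^\theta$ be smaller than the modulus of every pole of $f$, and put $f^q(z)=f(qz)$. Taking the inner product of the last identity with $q^{2j}f_j$ and summing gives
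$$\|f^q\|_2^2=\langle f^q,\ f^q\,T^0(\cdot/q)\rangle.$$
By (9), $T^0(z/q)$ is within $\frac12$ of $T^0(qz)$ on the unit circle. Furthermore, $fT^0=\mathcal X^1-ET^0$ is bounded by $2\kappa^2$ on $|z|\le\rho$. Hence
$$\|f^q\|_2\le2\kappa^2\sqrt m+\tfrac12\|f^q\|_2,$$
so $\|f^q\|_2\le4\kappa^2\sqrt m$. This uniform bound excludes poles of the rational matrix $f$ in $|z|\le e^\theta$. Taking $q=e^\theta$ proves iii). ∎

## Appendix G. Proof of Lemma 4

We compute modulo $z^{L+1}$. Unmarked norms and inner products of series carry the weight $(\gamma)$. We use
$$\|f_1f_2\|\le\min\{\omega\|f_1\|\|f_2\|,\ \|f_1\|_\infty\|f_2\|,\ \|f_1\|\|f_2\|_\infty\}.$$
Let $W=W_K$. By Lemma 3, $\|W\|^2\le m\kappa^2+\delta\le M^2$.

**Claim i).** Put $q=\omega^2M\|\Delta\|_F$. Then $\|W(\Delta W)^k\|\le Mq^k$, and the case $k=1$ gives the gradient bound. For $q\le\frac12$, (7) bounds the Taylor remainder by
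$$\|W_{K+\Delta}-W\|^2+2\|W\|\sum_{k\ge2}Mq^k\le8M^2q^2=8\beta^2\|\Delta\|_F^2.$$

**Claim ii).** Put $\Delta=K-K^\gamma$, $W'=W_{K^\gamma}$ and $D=W-W'$. From (7), $D=W'\Delta W$, and hence $\mathcal X^\gamma D=\Delta W$. It follows that
$$W\Delta W=(W'+D)\Delta W=D+D\mathcal X^\gamma D.$$
The last term belongs to $\mathscr T$, so it is orthogonal to $W^o$. Consequently,
$$\langle\nabla J_\gamma(K),\Delta\rangle=J_\gamma(K)-J_\gamma(K^\gamma)+\|D\|^2+2\langle W-W^o,D\mathcal X^\gamma D\rangle.$$
The final term has modulus at most $2\sqrt\delta\,\omega\kappa^2\|D\|^2=\|D\|^2$.

**Claim iii).** Put $D=[W]-W^o$ and $\Delta=[\mathcal X_KD\mathcal X_K]$. Since $\mathcal X_KW=I$ and $W\mathcal X_KG=G$, we have $W\Delta W=D$. Thus $\langle\nabla J_1(K),\Delta\rangle=2\|D\|^2$, while $\|\Delta\|_F\le\|\mathcal X_K\|_\infty^2\|D\|$. ∎

## Appendix H. Proof of Theorem 3

Choose
$$\begin{gathered}
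\alpha=\frac1{32\beta^2},\quad\nu=\frac\delta{16LM^2},\quad S=\Big\lceil\frac1\nu\log\frac{4M}\delta\Big\rceil,\quad R=(S+1)(\lambda\kappa M+1),\\
\mu=\frac\alpha{\lambda^2(3\omega R)^4},\quad\varepsilon_0=\frac\varepsilon{200\lambda\kappa^4\omega^3R^2},\quad N=\Big\lceil\frac2\mu\log\frac1{\varepsilon_0}\Big\rceil.
\end{gathered}\tag{11}$$
The number of updates is $\bar N=(S+1)N\le\Lambda^c\log(1/\varepsilon)$. The hypothesis on $L$ ensures $t_L\le\varepsilon_0/\bar N$ and $\theta L\ge1$.

Put $\eta=\varepsilon_0/\bar N^2$ and $\vartheta=\kappa^2t_L^2+2\bar N\eta$. Then
$$\bar N\vartheta\le3\varepsilon_0\le\delta/16,\qquad R^2/(2\alpha N)\le\delta/16.\tag{12}$$
Until Step 6, suppose that every estimate in the algorithm satisfies
$$\|\hat W-W_K\|_{(\gamma)}\le\eta/(14\beta).\tag{13}$$
When $\operatorname{gap}_\gamma(K)\le\delta$, expanding the cubic expression in (7) then gives $\|\hat\nabla-\nabla J_\gamma(K)\|_F\le\eta$.

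**Step 1: One update.** Suppose that all iterates so far have had gap at most $\delta$. By (8) and Lemma 4 i), each step $d$ has norm at most $M/(2\beta)\le1$. Hence $\|K^+-K^\gamma\|_F\le2\bar N$. The same two results give
$$J_\gamma(K^+)\le J_\gamma(K)-\frac{\|d\|_F^2}{2\alpha}+\alpha\eta^2.\tag{14}$$

Let $\mathcal B(K',K)=\psi(K')-\psi(K)-\langle\nabla\psi(K),K'-K\rangle$ be the Bregman divergence. The update satisfies
$$\alpha\langle\hat\nabla,K^+-K^\gamma\rangle=\mathcal B(K^\gamma,K)-\mathcal B(K^\gamma,K^+)-\mathcal B(K^+,K).$$
Add the inequalities in Lemma 4 i) and ii), and use $\mathcal B(K^+,K)\ge\|d\|_F^2/2$ and Lemma 3 i). This yields
$$\alpha\operatorname{gap}_\gamma(K^+)\le\mathcal B(K^\gamma,K)-\mathcal B(K^\gamma,K^+)+\alpha\vartheta.\tag{15}$$

**Step 2: Induction over the stages.** We show that each stage $k$ starts with gap at most $\delta/2$, and that throughout the stage
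$$\operatorname{gap}_\gamma(K)\le\delta,\qquad\sqrt{2\mathcal B(K^\gamma,K)}\le(k+1)(\lambda\kappa M+1).\tag{16}$$

By Schwarz's lemma, $\|T^0(z)-T^0(0)\|\le2\kappa|z|$. In block notation $P=T^0_{21}(T^0_{11})^{-1}$, so $\|P(z)\|\le4\kappa|z|$ for $|z|\le1/(4\kappa)$. The first discount satisfies $\gamma\le\delta/(4M)$. Therefore
$$\operatorname{gap}_\gamma(0)\le\|P\|_{(\gamma)}^2\le4M^2\gamma^2\le\delta/2.$$
Also, $\|K^\gamma\|_F\le\kappa M/2$ for every $\gamma$, so initially $\sqrt{2\mathcal B}\le\lambda\kappa M$.

During a stage, (14) allows the gap to increase by at most $N\vartheta\le\delta/16$. By (15), $\sqrt{2\mathcal B}$ increases by at most $1$. This proves (16) for the stage.

Summing (15) shows that some iterate of the stage has gap at most $R^2/(2\alpha N)+\vartheta$. By (14) and (12), the last iterate has gap at most $\delta/4$.

Now pass to $\gamma'=e^\nu\gamma$. The minimum $\|W^o\|_{(\gamma)}^2$ is nondecreasing in $\gamma$, and
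$$J_{\gamma'}(K)-J_\gamma(K)\le(e^{2L\nu}-1)M^2\le\delta/4.$$
Thus the next stage starts with gap at most $\delta/2$. Finally, the identity
$$\mathcal B(K^{\gamma'},K)=\mathcal B(K^\gamma,K)+\mathcal B(K^{\gamma'},K^\gamma)+\langle\nabla\psi(K^\gamma)-\nabla\psi(K),K^{\gamma'}-K^\gamma\rangle$$
and the bound $\|K^{\gamma'}-K^\gamma\|_F\le\kappa M$ show that $\sqrt{2\mathcal B}$ increases by at most $\lambda\kappa M$. This completes the induction.

In particular, all iterates satisfy $\|K\|_F\le2R$ and $\|\mathcal X_K\|_\infty\le3\omega R$.

**Step 3: The last stage.** For $\gamma=1$, (8), (14) and Lemma 4 iii) give
$$\operatorname{gap}_1(K^+)\le(1-\mu)\operatorname{gap}_1(K)+2\alpha\eta^2.$$
The output therefore has gap at most $\varepsilon_0^2$. By Lemma 3, $\|[W_K-G]\|_2\le2\varepsilon_0$. Since $\mathcal X_KG-I=\mathcal X_K(G-W_K)$, we obtain
$$\|[\mathcal X_KG]-I\|_2\le6\omega R\varepsilon_0.\tag{17}$$
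This gives the first bound in i). Also, $\|\hat W-G\|_2\le4\varepsilon_0$ and $H=\sum_tG_t^\top G_t$, so $\|\hat H-H\|\le4\varepsilon_0(2\kappa+4\varepsilon_0)\le\varepsilon$.

**Step 4: The selected gain.** Let $\mathscr N=\{\Delta:[\Delta G]=0\}$, and let $\Pi_0$ be the orthogonal projector onto $\mathscr N^\perp$ in the space of gains. By (7), every exact gradient is orthogonal to $\mathscr N$, **for every discount**. Hence
$$\|(I-\Pi_0)\nabla\psi(K)\|_F\le\alpha\bar N\eta\le\varepsilon_0.\tag{18}$$

For any gain $\Delta$, the difference $\Delta-[\Delta G\mathcal X^1]$ belongs to $\mathscr N$. Thus $\|\Pi_0\Delta\|_F\le\kappa^2\|[\Delta G]\|_2$. If $[\mathcal X_{K'}G]=I$, then (17) gives
$$\|\Pi_0(K-K')\|_F\le\varepsilon_1:=6\kappa^2\omega R\varepsilon_0.\tag{19}$$
By strong convexity, (18) and (19),
$$\psi(K)-\psi(K')\le\langle\nabla\psi(K),K-K'\rangle-\tfrac12\|K-K'\|_F^2\le2\lambda R\varepsilon_1+\tfrac12\varepsilon_0^2\le\varepsilon.$$
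This proves i).

**Step 5: The Euclidean potential.** Define $K'$ by $\mathcal X_{K'}=[\mathcal X_{\rm LQG}]$. By Lemma 3 iii), the omitted tail has $2$-norm at most $t_L$ and uniform norm at most $\omega t_L$.

For $\Delta\in\mathscr N$, we have $[\Delta T^0]=0$. Equation $(*)$ therefore gives
$$|\langle K',\Delta\rangle|=|\langle\mathcal X_{\rm LQG},\Delta T^0\rangle|\le\kappa t_L\|\Delta\|_F\le\varepsilon_0\|\Delta\|_F.$$
Together with (18) and (19), this yields $\|K-K'\|_F\le\varepsilon_1+2\varepsilon_0$.

Thus $D=\mathcal X_K-\mathcal X_{\rm LQG}$ satisfies $\|D\|_\infty\le2\omega\varepsilon_1$ and $\|DG\|_\infty\le\frac12$. By Lemma 1 ii), $K$ is stabilizing and
$$T_K-T_{\rm LQG}=G(I+DG)^{-1}D(I-T_{\rm LQG}).$$
Since $\|\mathcal X_{\rm LQG}\|_\infty\le\|\mathcal X_K\|_\infty+1\le4\omega R$, the right-hand side has norm at most $120\kappa^4\omega^3R^2\varepsilon_0\le\varepsilon$. This proves ii).

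**Step 6: Sampling.** For a given noise realization, let $w^0$ be the trajectory from rest under the controller in Definition 1. It is centered Gaussian, with $\mathbb E\|w^0(t)\|^2\le\sigma^2$.

For an episode with the same noise, $w-w^0$ is a noise-free trajectory from rest, and $\mathcal X_Kw=u_0$. Hence
$$w=W_Ku_0+(I-W_K\mathcal X_K)w^0.$$
Condition on the past, and suppose that all previous estimates satisfied (13). The error in $\hat W$ is then centered Gaussian, with expected squared $(\gamma)$-norm at most
$$m(1+3\omega^2MR)^2\omega^2\sigma^2/s.$$
A centered Gaussian vector $\xi$ satisfies $\mathbb P(\|\xi\|^2>q\,\mathbb E\|\xi\|^2)\le\sqrt2\,e^{-q/4}$. Our choice of $s$ therefore makes (13) fail with conditional probability at most $p/(\bar N+1)$. A union bound over the $\bar N+1$ estimates completes the proof. ∎

## Appendix I. Proof of Theorem 4

Put $\chi=1/b^\star\in[1,\kappa]$, and recall that $I\preceq H\preceq\kappa^2I$. The stated $L$ meets the hypothesis of Theorem 3 in both runs. By Cauchy's estimate, Lemma 3 ii), and the choice of $L$,
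$$\max_{|z|\le1}\|G(\zeta z)-G(z)\|\le\frac{\varepsilon'}{\kappa^2},\qquad\frac{9\kappa^7\zeta^L}{1-\zeta}\le\varepsilon'.\tag{20}$$

**A comparison gain.** Choose $\mathcal X\in\mathbb X$ with $\|H^{1/2}\mathcal X\|_\infty\le(1+\varepsilon')\chi$, and put
$$\mathcal X'(z)=\mathcal X(\zeta z)\big\{I+(G(\zeta z)-G(z))\mathcal X^1(z)\big\}.$$
Then $\mathcal X'\in\mathbb X$ and $\|H^{1/2}\mathcal X'\|_\infty\le(1+\varepsilon')^2\chi$. Moreover, $\|\mathcal X'(z)\|\le9\kappa^6$ on $|z|\le1/\zeta$, because $1/\zeta\le e^\theta$.

By (20), the gain defined by $\mathcal X_{K'}=[\mathcal X']$ satisfies
$$[\mathcal X_{K'}G]=I,\qquad h(K')\le(1+\varepsilon')^3\chi,\qquad\|K'\|_F^2\le4m\kappa^2.$$

**The learned gain.** Since $\|\hat H-H\|\le\varepsilon'$, replacing $H$ by $\hat H$ changes $h$ by a factor in $[1-\varepsilon',1+\varepsilon']$. Theorem 3 i) and (6) give
$$h(K)\le\frac{(1+\varepsilon')^4\chi+\varepsilon'}{1-\varepsilon'}\le(1+8\varepsilon')\chi.$$
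In particular, $\|\mathcal X_K\|_\infty\le2\kappa$.

**The returned gain.** We have $\mathcal X_{K_\zeta}(z)=\mathcal X_K(\zeta z)$, so $h(K_\zeta)\le h(K)$. Write
$$\mathcal X_{K_\zeta}G-I=(\mathcal X_KG-I)(\zeta z)+\mathcal X_K(\zeta z)\big(G(z)-G(\zeta z)\big).$$
In the first term, the part of degree at most $L$ has norm at most $\varepsilon'$ by Theorem 3 i). Its remaining part has norm at most $2\kappa^2\zeta^L/(1-\zeta)\le\varepsilon'$. The second term has norm at most $\varepsilon'$ by (20).

Thus $\|\mathcal X_{K_\zeta}G-I\|_\infty\le3\varepsilon'$. By Lemma 1 ii), $K_\zeta$ is stabilizing and
$$\|T_{K_\zeta}\|_\infty\le\|H^{1/2}(\mathcal X_{K_\zeta}G)^{-1}H^{-1/2}\|_\infty\,h(K_\zeta)\le\frac{(1+8\varepsilon')\chi}{1-3\kappa\varepsilon'}.$$
Therefore $b(K_\zeta)\ge(1-7\kappa\varepsilon')b^\star=(1-\varepsilon)b^\star$. The complexity bound follows from Theorem 3 with $\lambda=1+a^2$. ∎

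## Appendix J. Proof of Proposition 3

Write $W^o=[GU]$ with $U(0)=I$. This response is attained by $\mathcal X_K=[U^{-1}\mathcal X^1]$. By (7), the Hessian form at any minimizer is therefore $2\|[W^o\Delta W^o]\|_2^2$, with kernel $\mathscr N$.

Lemma 3 gives $\|W^o-G\|_\infty\to0$. Since $H$ is a scalar, it suffices to study $\|[\hat G\Delta\hat G]\|_2^2$ on $\mathscr N^\perp$, where $\hat G=GH^{-1/2}$.

On polynomials with degrees $1,\dots,L$, define $\mathsf A:f\mapsto[\hat Gf]$ and $\mathsf B:\Delta\mapsto[\Delta\hat G]$. Since $\hat G^\sim\hat G=1$, we have $\mathsf A^\top\mathsf A=I-\mathsf N$, where $f^\top\mathsf Nf$ is the energy of $\hat Gf$ after time $L$. Consequently:

- $\mathsf N\succeq0$ has rank at most $n$, and $\|\mathsf N\|\to\sigma_H^2$;
- the entries $\mathsf N_{ij}$ decay geometrically in $(L-i)+(L-j)$.

Direct multiplication gives $\mathsf B\mathsf B^\top=I-\mathsf N'$, where $\mathsf N'$ is $\mathsf N$ with its indices reversed. Hence $\|\mathsf N\mathsf N'\|\to0$.

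The nonzero eigenvalues of $\mathsf B^\top\mathsf A^\top\mathsf A\mathsf B$ are the eigenvalues of
$$(I-\mathsf N')^{1/2}(I-\mathsf N)(I-\mathsf N')^{1/2}=I-\mathsf N-\mathsf N'+o(1).$$
The matrix $\mathsf N+\mathsf N'$ is singular for $L>2n$, and its norm tends to $\sigma_H^2$. The extreme eigenvalues therefore tend to $1$ and $1-\sigma_H^2=b_{\rm GM}^2$. ∎
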